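# Depth Collapse and Its Limits for Hierarchical Kernels with Power-Bounded Spectral Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lu and Zhang proved that when the exponential kernel is composed repeatedly with the exponential function, no layer after the first enlarges the reproducing kernel Hilbert space. We study how far this collapse extends. In dimension $d\ge2$, it holds for every continuous radial kernel whose spectral mass outside the ball of radius $r\ge1$ lies between positive multiples of $r^{-\beta}$ and $r^{-\alpha}$, for some $0<\alpha\le\beta$. The conclusion holds on every bounded domain, and on $\mathbb R^d$ if the kernel is in $L^p$ for some finite $p$. The spectral measure may be singular and may have long gaps. For $\alpha\le1$ and $\beta\ge2\alpha$, and layers given by a polynomial of degree $D\ge2$ with positive coefficients, the largest possible number of useful layers on a ball is $\log_D(d\beta/\alpha^2)+O(1)$.

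Examples show that neither tail bound can be weakened beyond all powers. The theorem also fails on the line, and in every dimension without radial symmetry. There is a translation-invariant kernel that equals the exponential kernel outside an arbitrarily small ball, agrees with it to infinite order at the origin, and gains new functions at every layer on every nonempty open set.

**Keywords:** hierarchical kernels, radial kernels, reproducing kernel Hilbert spaces, convolution powers, lower bounds

## 1. Introduction

A kernel method learns functions from the reproducing kernel Hilbert space (RKHS) of its kernel. Hierarchical kernels try to enlarge this space by composition. Starting from a base kernel $K$, the exponential hierarchy is
$$
K_0=K,\qquad K_{n+1}=\exp(K_n),\quad n\ge0. \tag{1}
$$
Huang, Lu and Zhang (2023, Theorems 18 and 22) found two opposite behaviors on $\mathbb R^d$. For the Gaussian kernel, every layer enlarges the RKHS. For the exponential kernels $e^{-\lambda\|x-y\|_p}$, $p=1,2$, the hierarchy *collapses*:
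$$
\mathcal H_{K_1}=\mathcal H_{K_2}=\cdots .
$$
Their proof of collapse uses the explicit Fourier transforms of these two kernels.

This raises two questions. Is limited smoothness alone enough to force collapse? If so, how many layers can still be useful when the exponential function is replaced by a polynomial?

We measure smoothness by the tail of the spectral measure $\mu$ of $K$, and assume only that
$$
c\,r^{-\beta}\le \mu\{\xi:|\xi|>r\}\le C\,r^{-\alpha},\qquad r\ge1, \tag{2}
$$
for some $0<\alpha\le\beta$ and $c,C>0$. For example, (2) holds if $K(0)-K(x)$ lies between positive multiples of $|x|^b$ and $|x|^a$ near the origin, where $0<a\le b<2$. Our results are as follows.

1. If $d\ge2$, every continuous radial kernel satisfying (2) has a collapsing hierarchy on each bounded set. The same holds on $\mathbb R^d$ if $K\in L^p$ for some finite $p$ (Theorem 10). If $d\ge3$ and $\alpha=\beta$, the common space on a bounded set is already the RKHS of $K^2$, and we describe it explicitly (Theorem 11).
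2. For $d\ge2$, $\alpha\le1$ and $\beta\ge2\alpha$, the largest number of powers of such a kernel needed to reach the common space on a ball is of exact order $d\beta/\alpha^2$. Collapse can fail if either bound in (2) is weakened beyond all powers (Theorem 12 and Corollary 13).
3. On the line, or without radial symmetry, collapse can fail even for $\alpha=\beta=1$. The counterexample is a compactly supported perturbation of $e^{-|x|}$ that is as flat at the origin as we wish (Theorem 14).

Section 2 collects preliminaries, and Section 3 reduces the problem to a comparison of powers of $K$. Section 4 proves the collapse theorems. Sections 5 and 6 contain the lower bounds and examples, and Section 7 concludes.

We end the introduction with a comparison to earlier work. Independence of depth is known for neural kernels on spheres with ReLU activations (Bietti and Bach, 2021; Chen and Xu, 2021), and for a much wider class of nonsmooth activations (Holzmüller and Schölpple, 2026). Those proofs identify the spaces through precise asymptotics.

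For translation-invariant kernels, a known route to collapse is *subconvolutivity* of the spectral density, $u*u\le Cu$ (Feichtinger, 1979). Giannakis and Montgomery (2024) show that this condition characterizes the corresponding reproducing kernel Hilbert algebras. It covers the exponential and Matérn kernels. Condition (2) implies neither subconvolutivity nor the existence of a density. To our knowledge, collapse has not previously been derived from tail bounds alone. The additional ingredient is the curvature of spheres in the frequency domain, which is why radial symmetry and $d\ge2$ are needed.

## 2. Preliminaries

Let $\mathcal H_K(X)$ be the RKHS of a kernel $K$ on a set $X$. Write $K\ll G$ if $G-K$ is a kernel, and $K\preceq G$ if $K\ll CG$ for some constant $C$. Powers and products of kernels are pointwise. By the Schur product theorem, both relations are preserved under multiplication by a kernel.

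**Lemma 1** (Aronszajn, 1950) *We have $\mathcal H_K(X)\subseteq\mathcal H_G(X)$ if and only if $K\preceq G$ on $X$. For $Y\subseteq X$, the space $\mathcal H_K(Y)$ consists of the restrictions of functions in $\mathcal H_K(X)$.*

All translation-invariant kernels below are real and continuous. By Bochner's theorem,
$$
K(x,y)=K(x-y)=\int_{\mathbb R^d}e^{-i(x-y)\cdot\xi}\,d\mu(\xi)
$$
for a finite positive measure $\mu$, the *spectral measure*. The spectral measure of $K^j$ is the convolution power $\mu^{*j}$, with $\mu^{*0}=\delta_0$. We identify a density with its measure.

The symbol $\lesssim$ denotes an inequality between functions or measures up to a constant factor, and $\asymp$ denotes this in both directions. Constants may depend on the kernel, the dimension and fixed exponents. We use the Euclidean norm $|\cdot|$ and put
$$
\langle\xi\rangle=1+|\xi|,\qquad \tau_\gamma(\xi)=\langle\xi\rangle^{-\gamma}.
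$$
Let $\mathbf e$ be the first coordinate vector, and let $\mathbf 1_L$ be the indicator of the closed ball of radius $L$ about the origin.

**Lemma 2** *Let $K,G$ have spectral measures $\mu,\nu$.*

*(i) $K\preceq G$ on $\mathbb R^d$ if and only if $\mu\lesssim\nu$.*

*(ii) If $K\preceq G$ on a set with nonempty interior, then $\psi*\mu\lesssim\psi*\nu$ pointwise for some Schwartz function $\psi\ge0$ with $\psi(0)>0$.*

*(iii) If $\nu\gtrsim\tau_\gamma$ for some $\gamma>d$, then $1\preceq G$ on every bounded set.*

**Proof** Part (i) follows from Bochner's theorem and uniqueness of Fourier transforms; see also Zhang and Zhao (2013).

For (ii), take a nonzero $\chi\in C_c^\infty$, $\chi\ge0$, supported in the interior of the set. Evaluate the quadratic form of $CG-K$ at $\chi(x)e^{ix\cdot\xi}$. This gives the claim with $\psi(\xi)=|\int\chi(x)e^{ix\cdot\xi}dx|^2$.

For (iii), the kernel with spectral density $\tau_\gamma$ has a Sobolev space as its RKHS. That space contains a function equal to $1$ on the given set. Apply Lemma 1. ■

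**Definition 3** *For $0<\alpha\le\beta$, let $\mathcal R_d(\alpha,\beta)$ be the class of radial kernels on $\mathbb R^d$ that satisfy (2).*

Write $T(r)=\mu\{|\xi|>r\}$. For rough kernels, membership can be checked without computing $\mu$.

**Lemma 4** *Let $K$ be a radial kernel with $|x|^b\lesssim K(0)-K(x)\lesssim|x|^a$ near the origin, where $0<a\le b<2$. Then $K\in\mathcal R_d(a,2b/(2-b))$. If $a=b$, then $K\in\mathcal R_d(a,a)$.*

**Proof** We have $K(0)-K(x)=\int(1-\cos x\cdot\xi)\,d\mu(\xi)$. For $|\xi|>r$, the average of $1-\cos x\cdot\xi$ over $|x|\le1/r$ is bounded below by a positive constant. Hence $T(r)\lesssim r^{-a}$. For small $s$,
$$
cs^b\le \frac{s^2}{2}\int_{|\xi|\le r}|\xi|^2d\mu+2T(r).
$$
The integral is $O(r^2)$. Taking $s=\varepsilon r^{-2/(2-b)}$, with $\varepsilon$ small and fixed, gives the lower bound. If $a=b$, use instead that the integral is $O(r^{2-a})$, and take $s=\varepsilon/r$. ■

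## 3. General Criteria

Put $S_N=1+K+\cdots+K^N$.

**Definition 5** *The saturation degree $N(K,X)$ is the least integer $N\ge0$ such that $K^{N+1}\preceq S_N$ on $X$. It is infinite if there is no such integer.*

If $K^{N+1}\ll CS_N$, then $KS_N\ll(1+C)S_N$. Since $1\ll S_N$, induction gives
$$
K^j\ll(1+C)^jS_N,\qquad j\ge0. \tag{3}
$$
Thus $K^{j+1}\preceq S_j$ holds exactly when $j\ge N(K,X)$.

Part (ii) of the next proposition is a kernel analogue of a result of Shimura and Watanabe (2005), who compare infinitely divisible tails with finite convolution powers.

**Proposition 6** *Let $K$ be a kernel on $X$, and let $N=N(K,X)$.*

*(i) If $N<\infty$, then $\mathcal H_{K_n}(X)=\mathcal H_{S_N}(X)$ for all $n\ge1$.*

*(ii) If $N=\infty$, then $\mathcal H_{K_n}(X)\subsetneq\mathcal H_{K_{n+1}}(X)$ for all $n\ge0$.*

*(iii) Let $P(z)=\sum_{j=0}^Da_jz^j$, with $D\ge2$ and all $a_j>0$, and let $P_n$ be its $n$th iterate. For $n\ge1$, the inclusion $\mathcal H_{P_n(K)}(X)\subseteq\mathcal H_{P_{n+1}(K)}(X)$ is strict if and only if $D^n<N$.*

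**Proof** For $n\ge1$ we have $K_n=\sum_jb_jK^j$, where the $b_j$ are the Taylor coefficients of an entire function and are all positive. Part (i) follows from (3).

For (ii), the inclusion follows from $K_n\ll e^{K_n}$. Suppose that $K_{n+1}\preceq K_n$. If $n=0$, then $K^2\preceq K$, so $N$ is finite. If $n\ge1$, then $1\preceq K_n$ and
$$
KK_n\preceq K_n^2\preceq K_{n+1}\preceq K_n.
$$
Hence $K^j\ll C^{j+1}K_n$ for some $C$ and all $j$. Choose $J$ with $\sum_{j>J}b_jC^{j+1}\le1/2$. Then
$$
K_n\ll\sum_{j\le J}b_jK^j+\tfrac12K_n .
$$
Therefore $K^{J+1}\preceq K_n\preceq S_J$, and $N$ is again finite.

For (iii), all coefficients of $P_n$ up to degree $D^n$ are positive. So $P_n(K)$ and $S_{D^n}$ have the same RKHS, and (3) applies. ■

## 4. Hierarchical Radial Kernels

Throughout this section, $d\ge2$ and $K\in\mathcal R_d(\alpha,\beta)$. Multiplying $K$ by a positive constant does not change its saturation degree, so we may take $\mu$ to be a probability measure. Write $\mu=\int\sigma_a\,dm(a)$, where $\sigma_a$ is the uniform probability measure on the sphere of radius $a$.

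We regard $\mu^{*M}$ as the law of a sum of $M$ independent frequencies. A pair of large frequencies can absorb a small one unless the pair is almost collinear. The cases in which every large pair is almost collinear, or no frequency is small, will be rare enough to bound separately.

### 4.1 Sums of Two Frequencies

Take independent uniformly directed vectors of lengths $a\ge b>0$. The cosine $t$ of their angle has density proportional to $(1-t^2)^{(d-3)/2}$, and their sum has length $r=(a^2+b^2+2abt)^{1/2}$. A change of variables gives the classical density of $\sigma_a*\sigma_b$ (see Kingman, 1963):
$$
f_{a,b}(\xi)=c_d\,
\frac{\big[((a+b)^2-r^2)(r^2-(a-b)^2)\big]^{(d-3)/2}}{(abr)^{d-2}},
\qquad a-b<r=|\xi|<a+b. \tag{4}
$$
It vanishes elsewhere. With $f_{b,a}=f_{a,b}$, we have
$$
\mu^{*2}\ge F,\qquad F(\xi):=\iint_{a,b>0}f_{a,b}(\xi)\,dm(a)\,dm(b).
$$

**Lemma 7** *With $\gamma=2\beta+d\beta/\alpha$, we have $F(\xi)\gtrsim\tau_\gamma(\xi)$ for $\xi\ne0$.*

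**Proof** Let $r=|\xi|>0$, $R=1+r$ and $R'=C_1R^{\beta/\alpha}$. By (2), a sufficiently large constant $C_1$ gives $m((R,R'])\gtrsim R^{-\beta}$.

Divide $(R,R']$ into at most $3R'/r$ intervals of length at most $r/2$. By the Cauchy–Schwarz inequality, the pairs $(a,b)$ lying in a common interval have $m\otimes m$-measure at least $cR^{-2\beta}r/R'$. For these pairs, $a,b>r$ and $|a-b|\le r/2$. Formula (4) gives
$$
f_{a,b}(\xi)\asymp a^{1-d}r^{-1}\ge (R')^{1-d}r^{-1}.
$$
Thus $F(\xi)\gtrsim R^{-2\beta}(R')^{-d}\asymp R^{-\gamma}$. ■

**Lemma 8** *Let $R\ge4$, and let $\mu_{\ge R}$ be the restriction of $\mu$ to $|\xi|\ge R$. There are positive measures $g,h$ with $\mu_{\ge R}^{*2}=g+h$ such that*
$$
g*\delta_v\le C_d\,\mu^{*2}\qquad\text{for }|v|\le\sqrt R, \tag{5}
$$
$$
h*\mathbf 1_L\le C_dR^{-1/4}\,\mu^{*2}*\mathbf 1_{L+R}\qquad\text{for }L>0. \tag{6}
$$

**Proof** It suffices to decompose $\sigma_a*\sigma_b$ for $a\ge b\ge R$, with $\sigma_a*\sigma_b$ in place of $\mu^{*2}$ on the right, and then integrate over $a,b$. Put $\rho=\sqrt R$. Let $g$ be the restriction of $\sigma_a*\sigma_b$ to
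$$
a-b+2\rho\le|\xi|\le a+b-2\rho,
$$
and let $h$ be the remainder.

On the support of $g$, each of the five numbers $r$, $a+b\pm r$ and $r\pm(a-b)$ is at least $2\rho$. Translation by $|v|\le\rho$ changes each by a factor between $1/2$ and $3/2$. By (4), $f_{a,b}(\xi)\le C_df_{a,b}(\xi+v)$ there. This proves (5).

For $0<x\le b$, let $Q_\pm(x)$ be the probability that the length of the sum is within $x$ of $a\pm b$. These events are $1\mp t\le y_\pm(x)$, where
$$
y_+(x)=\frac{x(2(a+b)-x)}{2ab},\qquad
y_-(x)=\frac{x(2(a-b)+x)}{2ab}.
$$
Both numbers lie in $(0,2]$, so $Q_\pm(x)\asymp y_\pm(x)^{(d-1)/2}$ with constants depending only on $d$. Also $2\rho\le R\le b$ and $y_\pm(2\rho)/y_\pm(R)\le4R^{-1/2}$. Since $d\ge2$,
$$
Q_\pm(2\rho)\le C_dR^{-1/4}Q_\pm(R). \tag{7}
$$

If $|r-r'|\le R$, moving each point radially shows that
$$
\sigma_r*\mathbf 1_L\le\sigma_{r'}*\mathbf 1_{L+R}.
$$
Using the law of the length of the sum, integrate this over $r$ within $2\rho$ of an endpoint, and average over $r'$ within $R$ of the same endpoint. Applying (7) and adding the contributions of the two endpoints gives (6). ■

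### 4.2 Collapse of the Hierarchy

**Proposition 9** *Suppose that $\mu^{*l}$ has a bounded density for some $l\ge1$. Let $\gamma$ be as in Lemma 7, and put $k=\lceil4\gamma\rceil$ and $q=\lceil2\gamma/\alpha\rceil$. Then*
$$
N(K,\mathbb R^d)\le2k+q+l.
$$

**Proof** Let $M=2k+1+q+l$. Write $\mu_{<R}$ and $\mu_R$ for the restrictions of $\mu$ to $|\xi|<R$ and to $R\le|\xi|<2R$. Order $M$ independent frequencies by decreasing length, and split according to the length of the $(2k+1)$st. This gives
$$
\frac{\mu^{*M}}{M!}\le
\mu^{*2k}*\mu_{<4}^{*(1+q+l)}
+\sum_{R=4,8,16,\ldots}\mu_{\ge R}^{*2k}*\mu_R*\mu_{<2R}^{*(q+l)}. \tag{8}
$$
By the bounded density assumption, the first term is at most $C\mu^{*2k}*\mathbf 1_{4M}$.

Fix $R$, and take $g,h$ from Lemma 8. Split $\mu_{<2R}=\mu'+\mu''$, where $\mu'$ is the part on $|\xi|\le\sqrt R$. By (2), $\mu''$ has mass at most $CR^{-\alpha/2}$. The term of (8) indexed by $R$ equals
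$$
(g+h)^{*k}*(\mu'+\mu'')^{*q}*\mu_R*\mu_{<2R}^{*l}.
$$
Expand it into $2^{k+q}$ terms. Each belongs to at least one of three types. All constants below are independent of $R$.

*Terms containing both $g$ and $\mu'$.* By (5), $g*\mu'\le C\mu^{*2}$. Bound the other factors $g,h$ by $\mu^{*2}$, and the remaining factors other than $\mu_R$ by $\mu$. The term is at most
$$
C\mu_R*\mu^{*(M-2)}.
$$
The sum of these bounds over $R$ is at most $C\mu^{*(M-1)}$.

*Terms containing no $g$.* The convolution of all factors other than $h^{*k}$ is supported in the ball of radius $2MR$. Its density is bounded uniformly in $R$, because $\mu_{<2R}^{*l}\le\mu^{*l}$. Applying (6) $k$ times, we bound the term by
$$
Ch^{*k}*\mathbf 1_{2MR}\le C'R^{-k/4}\mu^{*2k}*\mathbf 1_{3MR}.
$$

*Terms containing no $\mu'$.* The measure $(\mu'')^{*q}*\mu_R*\mu_{<2R}^{*l}$ has density at most $CR^{-q\alpha/2}\mathbf 1_{2MR}$. So the term is at most
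$$
CR^{-q\alpha/2}\mu^{*2k}*\mathbf 1_{2MR}.
$$

Both $k/4$ and $q\alpha/2$ are at least $\gamma$. By a geometric summation and Lemma 7,
$$
\mathbf 1_{4M}+\sum_RR^{-\gamma}\mathbf 1_{3MR}\lesssim\tau_\gamma\lesssim\mu^{*2}.
$$
We conclude that
$$
\mu^{*M}\lesssim\mu^{*(M-1)}+\mu^{*(2k+2)}.
$$
Since $2k+2\le M-1$, Lemma 2(i) gives $K^M\preceq S_{M-1}$. ■

Decreasing $\alpha$ enlarges $\mathcal R_d(\alpha,\beta)$. The normalization $\alpha\le1$ in our main theorem therefore excludes no kernel.

**Theorem 10** *Let $d\ge2$, $0<\alpha\le1$, $\beta\ge\alpha$ and $K\in\mathcal R_d(\alpha,\beta)$.*

*(i) If $K\in L^p(\mathbb R^d)$ with $1\le p<\infty$, then $N(K,\mathbb R^d)\le22\,d\beta/\alpha^2+p$.*

*(ii) For every bounded $X\subset\mathbb R^d$, with no decay assumption, $N(K,X)\le66\,d\beta/\alpha^2$.*

*In both cases, $\mathcal H_{K_1}=\mathcal H_{K_2}=\cdots$ on the domain in question.*

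**Proof** We have $\gamma\le2d\beta/\alpha$ and $d\beta/\alpha^2\ge2$. Thus
$$
2k+q+1\le10\gamma/\alpha+4\le22\,d\beta/\alpha^2 .
$$
For (i), take $l=\lceil p\rceil$. Then $K^l$ is integrable, so $\mu^{*l}$ has a bounded density and Proposition 9 applies.

For (ii), note that $\gamma\ge d+2\beta$. Let $G$ have spectral density $\tau_\gamma$, and put $\widetilde K=KG$. The density $\mu*\tau_\gamma$ is radial and bounded. Its mass outside the ball of radius $r\ge1$ lies between $cT(r+1)$ and $C(T(r/2)+r^{-2\beta})$. Hence $\widetilde K\in\mathcal R_d(\alpha,\beta)$, and Proposition 9 with $l=1$ gives
$$
J:=N(\widetilde K,\mathbb R^d)\le22\,d\beta/\alpha^2.
$$
By Lemmas 2 and 7, $1\preceq G\preceq K^2$ on $X$. Therefore $K\preceq\widetilde K\preceq K^3$ there. Using (3) for $\widetilde K$, we obtain
$$
K^{3J+1}\preceq\widetilde K^{3J+1}\preceq\sum_{j=0}^J\widetilde K^j\preceq S_{3J}\qquad\text{on }X.
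$$
This proves (ii). The last assertion follows from Proposition 6(i). ■

Part (i) contains the Euclidean case of the collapse theorem of Huang, Lu and Zhang (2023).

### 4.3 Tails of Exact Order

When the two exponents agree and $d\ge3$, two powers suffice.

**Theorem 11** *Let $d\ge3$, $\alpha>0$ and $K\in\mathcal R_d(\alpha,\alpha)$. Let $W$ be the kernel with spectral density*
$$
w(\xi)=\int_{|\eta|\ge|\xi|/2}\langle\xi-\eta\rangle^{-d-\alpha}\,d\mu(\eta).
$$
*For every bounded $X\subset\mathbb R^d$, we have $N(K,X)\le2$ and*
$$
\mathcal H_{K_n}(X)=\mathcal H_{K^2}(X)=\mathcal H_W(X),\qquad n\ge1.
$$

**Proof** Put $\tau=\tau_{d+\alpha}$, $r=|\xi|$, and $\kappa(x)=\langle x\rangle^{-1-\alpha}$ for $x\in\mathbb R$. By (2), there is $A>2$ such that $m((2x,Ax])\gtrsim x^{-\alpha}$ for $x\ge1$. The function $w\le\tau*\mu$ is bounded and integrable, and taking $x=\langle r\rangle$ gives
$$
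w(\xi)\gtrsim\langle r\rangle^{-d-2\alpha}. \tag{9}
$$
Integration over the angle between $\xi$ and a point of the sphere gives
$$
(\tau*\sigma_s)(\xi)\asymp
\int_0^\pi\frac{\sin^{d-2}\vartheta\,d\vartheta}{(\langle r-s\rangle+\sqrt{rs}\,\vartheta)^{d+\alpha}}
\asymp(1+r+s)^{1-d}\kappa(r-s). \tag{10}
$$
Note that $w(\xi)=\int_{s\ge r/2}(\tau*\sigma_s)(\xi)\,dm(s)$.

We first show that $w\lesssim\mu^{*2}$. Suppose that $x:=\langle r-s\rangle\le r/(4A)$. For $u\in(2x,Ax]$, formula (4) gives $f_{s,u}(\xi)\asymp r^{1-d}/u$. Hence
$$
\int f_{s,u}(\xi)\,dm(u)\gtrsim r^{1-d}\kappa(r-s)\asymp(\tau*\sigma_s)(\xi).
$$
These values of $s$ contribute at most $CF(\xi)$ to $w(\xi)$. The other values $s\ge r/2$ satisfy $\langle r-s\rangle\gtrsim\langle r\rangle$ and contribute at most $C\langle r\rangle^{-d-2\alpha}$. By Lemma 7, this is also at most $CF(\xi)$.

Next we show that $\mu*w\lesssim w$. For $r\le1$ this follows from boundedness and (9), so let $r\ge1$. The condition $|\eta|\ge|\xi-\zeta|/2$ implies $\max(|\eta|,|\zeta|)\ge r/3$. By symmetry,
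$$
(\mu*w)(\xi)\le2\int_{s\ge r/3}(\tau*\sigma_s*\mu)(\xi)\,dm(s). \tag{11}
$$
Since $d\ge3$, the cosine of a random angle has bounded density. For an integer $j\ge0$, the set $\{\zeta:j\le|\xi-\zeta|<j+1\}$ therefore has $\sigma_u$-measure at most $\min\{1,C(j+1)/(ru)\}$. This measure is zero unless $u\ge|j-r|-1$. By (2),
$$
\mu\{\zeta:j\le|\xi-\zeta|<j+1\}\lesssim(1+j/r)\kappa(j-r).
$$
For $s\ge r/3$, we have $(1+j+s)^{1-d}(1+j/r)\lesssim r^{1-d}$. Thus (10) yields
$$
(\tau*\sigma_s*\mu)(\xi)\lesssim r^{1-d}\sum_{j\ge0}\kappa(j-s)\kappa(j-r)\lesssim r^{1-d}\kappa(r-s).
$$
The last step uses that one of $|j-s|$ and $|j-r|$ is at least $|r-s|/2$. In (11), the range $r/2\le s\le2r$ now contributes at most $Cw(\xi)$ by (10). The remaining range contributes at most $Cr^{-d-2\alpha}$, which is controlled by (9).

We have proved $KW\preceq W\preceq K^2$. By (9) and Lemma 2(iii), $1\preceq W$ on $X$. Hence $K^j\preceq W\preceq K^2$ on $X$ for every $j\ge0$, and Proposition 6(i) finishes the proof. ■

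## 5. Lower Bounds for Radial Kernels

One construction shows that the order of the bound in Theorem 10 is attained and that neither power in (2) can be given up.

**Theorem 12** *Let $d\ge1$, and let $\theta,\Theta$ be positive continuous functions on $[1,\infty)$ that decrease strictly to zero. Assume one of the following.*

*(a) $\theta(r)=r^{-\beta}$ and $\Theta(r)=r^{-\alpha}$, with $0<\alpha<\beta$.*

*(b) $\Theta(r)=r^{-\alpha}$ for some $\alpha>0$, and $r^a\theta(r)\to0$ for every $a>0$.*

*(c) $\theta(r)=r^{-\beta}$ for some $\beta>0$, and $r^a\Theta(r)\to\infty$ for every $a>0$.*

*Then there is a radial kernel $K\in L^2(\mathbb R^d)$ with $\theta\lesssim T\lesssim\Theta$ such that, for every $X$ with nonempty interior,*
$$
N(K,X)\ge\frac{d(\beta-\alpha)}{\alpha^2}\ \text{ in case (a)},\qquad
N(K,X)=\infty\ \text{ in cases (b) and (c)}.
$$

**Proof** In each case $\theta(r/2)/\Theta(r)\to0$. Choose $R_1\ge2$ so that this ratio is at most $1/2$ for $r\ge R_1$, and define
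$$
\Theta(R_{j+1})=\theta(R_j/2),\qquad \varepsilon_j=\Theta(R_j).
$$
Then $R_j$ increases to infinity and $\varepsilon_{j+1}\le\varepsilon_j/2$. Let $u_j$ be the uniform probability density on the ball of radius $R_j$, and put $\mu=\sum_j\varepsilon_ju_j$. This density is bounded and integrable, so its kernel is in $L^2$.

The tail satisfies $T(r)\le\sum_{R_j>r}\varepsilon_j\le2\Theta(r)$. For $R_j/2\le r\le R_{j+1}/2$,
$$
T(r)\ge\varepsilon_{j+1}/2=\theta(R_j/2)/2\ge\theta(r)/2.
$$
The range $1\le r\le R_1/2$ affects only the constants.

Fix $k\ge1$ and a function $\psi$ as in Lemma 2(ii), and put $\xi_j=(k-\frac12)R_j\mathbf e$. The $k$th convolution power of the uniform density on the unit ball is bounded below by a positive constant near $(k-\frac12)\mathbf e$. By scaling,
$$
(\psi*\mu^{*k})(\xi_j)\gtrsim\varepsilon_j^kR_j^{-d}. \tag{12}
$$
Now let $0\le i<k$. The terms of $\mu^{*i}$ that use only $u_1,\ldots,u_j$ are supported at distance at least $R_j/2$ from $\xi_j$. All other terms together have density at most $C\varepsilon_{j+1}R_{j+1}^{-d}$. Thus, for every $A>0$,
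$$
(\psi*\mu^{*i})(\xi_j)\le C_AR_j^{-A}+C\varepsilon_{j+1}R_{j+1}^{-d}. \tag{13}
$$
In all three cases, $\varepsilon_j$ is eventually bounded below by a fixed negative power of $R_j$. So the first term of (13) is negligible compared with (12). By Lemma 2(ii), we obtain $N(K,X)\ge k$ whenever
$$
\varepsilon_{j+1}R_{j+1}^{-d}=o(\varepsilon_j^kR_j^{-d}). \tag{14}
$$

In cases (b) and (c), $\theta(r/2)/\Theta(r)^k\to0$ for every $k$, so (14) always holds. In case (a), $R_{j+1}=(R_j/2)^{\beta/\alpha}$, and (14) holds for
$$
k<\frac\beta\alpha+\frac{d(\beta-\alpha)}{\alpha^2}.
$$
Since $\beta/\alpha>1$, we may take $k=\lceil d(\beta-\alpha)/\alpha^2\rceil$. ■

**Corollary 13** *Let $d\ge2$, $0<\alpha\le1$ and $\beta\ge2\alpha$. If $X\subset\mathbb R^d$ is bounded and has nonempty interior, then*
$$
\frac12\,\frac{d\beta}{\alpha^2}\le
\max_{K\in\mathcal R_d(\alpha,\beta)}N(K,X)
\le66\,\frac{d\beta}{\alpha^2}.
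$$
*For a polynomial as in Proposition 6(iii), the largest index of a layer that enlarges the RKHS for some kernel in this class is $\log_D(d\beta/\alpha^2)+O(1)$, with an absolute implied constant.*

**Proof** Combine Theorem 10(ii), Theorem 12(a) and Proposition 6(iii). ■

The same construction at small frequencies shows that the decay assumption in Theorem 10(i) cannot simply be omitted. To the spectral density of $e^{-|x|}$, add $\sum_{j\ge1}2^{-j}u_j$, where $u_j$ is now uniform on the ball of radius $r_j=2^{-j^3}$. The tail for $r\ge1$ is unchanged. Near $(k-\frac12)r_j\mathbf e$, the $k$th convolution power has density at least $c_k2^{-jk}r_j^{-d}$, while all lower powers have density at most $C_kr_{j-1}^{-d}$. The ratio tends to infinity with $j$, so $N(K,\mathbb R^d)=\infty$.

## 6. Perturbed Exponential Kernels

It remains to show that radial symmetry and $d\ge2$ are needed. Let $E(x)=e^{-|x|}$. Its spectral density satisfies
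$$
\phi(\xi)=c_d(1+|\xi|^2)^{-(d+1)/2},\qquad
\phi*\phi=2^{-d}\phi(\cdot/2)\le2\phi .
$$
We add narrow spectral peaks at widely separated frequencies, in the manner of classical lacunary series. A sum of several peaks stays narrow, and it cannot be imitated with fewer summands.

**Theorem 14** *Let $d\ge1$ and $\delta>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be continuous. There is a real translation-invariant kernel $K$ on $\mathbb R^d$ such that:*

*(i) $K(x)=E(x)$ for $|x|\ge\delta$, and $|K(x)-E(x)|\le\omega(|x|)$ for $x\ne0$;*

*(ii) $K-E$ is of class $C^d$, with $\|K-E\|_{C^d}\le\delta$;*

*(iii) the tail condition (2) holds with $\alpha=\beta=1$;*

*(iv) $\mathcal H_{K_n}(X)\subsetneq\mathcal H_{K_{n+1}}(X)$ for every $n\ge0$ and every $X$ with nonempty interior.*

**Proof** Let $\Phi$ be the autocorrelation of a nonzero nonnegative smooth bump, chosen so that $\Phi$ is supported in $|x|<\delta$. Its spectral density $v$ is a nonnegative Schwartz function with $v(0)>0$. Fix a real even $\Psi\in C_c^\infty$ that equals $1$ on the unit ball.

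For $L\ge1$, let $v_L$ be the signed spectral density of $\Phi(x)\Psi(Lx)$. The functions $\Phi(x/L)\Psi(x)$ are supported in a fixed compact set and are bounded in $C^{d+1}$. Hence
$$
|v_L(\xi)|\le CL^{-d}\langle\xi/L\rangle^{-d-1}.
$$
For $R\ge L$ we have $\langle\xi\rangle\le2R\langle(\xi\pm R\mathbf e)/L\rangle$, and therefore
$$
|v_L(\xi-R\mathbf e)|+|v_L(\xi+R\mathbf e)|\le C_0R^{d+1}L^{-d}\phi(\xi). \tag{15}
$$

*Construction.* We set
$$
K=E+\sum_{j\ge1}\eta_j,\qquad
\eta_j(x)=2\varepsilon_j\Phi(x)\big(1-\Psi(L_jx)\big)\cos(R_jx_1),\qquad
\varepsilon_j=A_jR_j^{-d-1}.
$$
Write $p_j=\varepsilon_1\cdots\varepsilon_j$, with $p_0=R_0=1$. At step $j$, put $A_j=j/p_{j-1}$, and choose $L_j\ge1$ with $C_0A_jL_j^{-d}\le2^{-j-1}$. Then choose $R_j\ge\max(L_j,jR_{j-1})$ so large that
$$
\varepsilon_jR_j\le2^{-j}p_{j-1},\qquad
\|\eta_j\|_{C^d}\le2^{-j}\delta,\qquad
|\eta_j(x)|\le2^{-j}\omega(|x|)\quad(x\ne0). \tag{16}
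$$
This is possible because $\eta_j$ is supported in the fixed annulus $1/L_j\le|x|\le\delta$, and its $C^d$ norm is $O(R_j^{-1})$ as $R_j\to\infty$. Properties (i) and (ii) follow. By induction, all $\varepsilon_j$ and $p_j$ are at most $1$.

Put $\nu_0=\sum_j\varepsilon_j(\delta_{R_j\mathbf e}+\delta_{-R_j\mathbf e})$. By (15), the spectral density $u$ of $K$ satisfies
$$
\tfrac12\phi+v*\nu_0\le u\le\tfrac32\phi+v*\nu_0. \tag{17}
$$
Thus $K$ is a kernel. By (16), $\nu_0$ has finite first moment, and (iii) follows.

*Comparison of powers.* Fix $k\ge1$ and a function $\psi$ as in Lemma 2(ii). For an integer $s\ge4k$, put
$$
\xi_s=(R_{s+1}+\cdots+R_{s+k})\mathbf e,\qquad
\Pi_s=\varepsilon_{s+1}\cdots\varepsilon_{s+k}\ge p_{s+k}.
$$
The lower bound in (17) gives
$$
(\psi*u^{*k})(\xi_s)\ge\Pi_s\,(\psi*v^{*k})(0)\gtrsim\Pi_s. \tag{18}
$$
Let $\nu=\delta_0+\nu_0$. Since $\psi$, $v$ and $\phi*\phi$ are bounded by multiples of $\phi$, the upper bound in (17) gives, for $0\le i<k$,
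$$
(\psi*u^{*i})(\xi_s)\lesssim
\sum_{z_1,\ldots,z_{k-1}}
\phi(\xi_s-z_1-\cdots-z_{k-1})\prod_{t=1}^{k-1}\nu(\{z_t\}). \tag{19}
$$
The sum is over atoms of $\nu$. By (16), the tuples that contain an atom $\pm R_j\mathbf e$ with $j>s+k$ contribute at most
$$
C\sum_{j>s+k}\varepsilon_j\le C2^{-s}p_{s+k}\le C2^{-s}\Pi_s.
$$

For any other tuple, let $c_j$ be the number of occurrences of $R_j\mathbf e$ minus the number of occurrences of $-R_j\mathbf e$. Since $\sum_j|c_j|\le k-1$, there is a largest $J\in\{s+1,\ldots,s+k\}$ with $c_J\ne1$. Then
$$
|\xi_s-z_1-\cdots-z_{k-1}|\ge R_J-2kR_{J-1}\ge R_J/2.
$$
So the value of $\phi$ in (19) is at most $CR_J^{-d-1}=Cp_J/J$. The tuple must contain $R_j\mathbf e$ for every $J<j\le s+k$. Hence the total weight of the tuples with this $J$ is at most $C\varepsilon_{J+1}\cdots\varepsilon_{s+k}$. Their contribution is at most
$$
Cp_{s+k}/J\le C\Pi_s/s.
$$

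There are $k$ possible values of $J$, so (19) is $o(\Pi_s)$ as $s\to\infty$. By (18) and Lemma 2(ii), $K^k\preceq S_{k-1}$ fails on every set $X$ with nonempty interior. Since $k$ was arbitrary, $N(K,X)=\infty$. Proposition 6(ii) gives (iv). ■

We add two remarks. First, choosing $\omega(r)=e^{-1/r}$ gives contact of infinite order with $E$ at the origin. For $d=1$, the kernel is radial, integrable and in $\mathcal R_1(1,1)$. For $d\ge2$, it satisfies every hypothesis of Theorem 10 except radial symmetry.

Second, $C^d$ cannot be replaced by $C^{d+1}$. If $K$ is a kernel and $K-E\in C_c^{d+1}$, the Riemann–Lebesgue lemma gives $u=(1+o(1))\phi$ at infinity. Then $u\lesssim\phi\lesssim u*u$. Thus $K^3\preceq E^3\preceq E\preceq K^2$, and the hierarchy collapses.

## 7. Conclusion

The collapse of the Euclidean exponential hierarchy does not depend on the formula for its Fourier transform. On bounded domains in dimension at least two, it follows from radial symmetry and any two power bounds on the spectral tail. The examples show that neither radial symmetry nor the restriction on the dimension can be dropped, and that neither tail bound can be weakened beyond all powers. For $\alpha\le1$ and $\beta\ge2\alpha$, the largest number of useful polynomial layers with positive coefficients is determined up to an absolute additive constant.

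We have not characterized the individual kernels whose hierarchies collapse. For instance, the $\ell_1$ exponential kernel collapses although it is not radial. We also leave open the sharp saturation degree when $\beta$ is close to $\alpha$, including the planar case with $\alpha=\beta$.
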